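# Tight Lower Bounds for Generic Reductions from External to Swap Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Ito's reduction turns an algorithm with external regret $r(T)$ over $N$ actions into a no-swap-regret algorithm without interpreting the feedback. We determine how far such a generic reduction can be improved, for every concave $r$ such that $r(t)/\sqrt t$ is nondecreasing and at least $\sqrt{\log N}$. We allow partial-feedback problems whose game is an unknown member of a known family. Over these problems, the best possible guarantee on the expected regret against each swap function is
$$\Theta\Big(\min\Big\{T,\ N r(T/N),\ T\min_{m\ge2}\Big(\frac{r(m)}m+\frac{\log m}{\log T}\Big)\Big\}\Big).$$
The same lower bound holds under full information for black-box reductions that do not read the losses and make $T$ updates. Such reductions also need $\Omega(N)$ copies of the base algorithm to reach regret $T^{1-\Omega(1)}$. Finally, we construct a base algorithm on which Ito's algorithm, as published, suffers $\Omega(Nr(T))$ at long horizons instead of the stated $Nr(T/N)$. Restarts restore the stated bound up to a factor of four.

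## 1 Introduction

In online decision-making, a player picks an action $i^t\in[N]$ in each of $T$ rounds and suffers the corresponding entry of a loss vector $\ell^t\in[0,1]^N$. The regret against a function $F:[N]\to[N]$ is
$$R^T(F)=\sum_{t=1}^T\big(\ell^t_{i^t}-\ell^t_{F(i^t)}\big).$$
*External regret* considers constant functions. *Swap regret*, which underlies learning of correlated equilibria, considers all functions. We measure it by $\max_F\mathbf E[R^T(F)]$, as Ito's reduction [8] does. Our lower bounds therefore also apply to $\mathbf E[\max_F R^T(F)]$.

Swap regret is usually minimized by running copies of a base algorithm with external regret $r$. Under full information, the reduction of Blum and Mansour [1] gives $Nr(T)$. Ito [8, Theorem 2] stated the bound $Nr(T/N)$, using $N$ copies and $T$ updates. His reduction only decides which copy acts in each round, so it applies to any kind of feedback.

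The bound $Nr(T/N)$ means that swap regret takes $N$ times as many rounds as external regret. At constant accuracy, this factor is very loose in both settings studied in [8]. It drops to $\operatorname{polylog}N$ under full information [4; 11] and under bandit feedback [4]. We ask whether a generic reduction can make the same saving, and whether it can use fewer copies or updates.

Table 1: Generic reductions at the bandit rate $r(t)=\sqrt{Nt}$. The last two lower bounds concern black-box reductions.

| Quantity | Ito's reduction with restarts | Lower bound |
|---|---|---|
| Swap regret | $O(\min\{T,N\sqrt T\})$ | $\Omega(\min\{T,N\sqrt T\})$ (**Theorem 1**) |
| Updates for regret $O(N\sqrt T)$, $T$ large | $T$ | $\Omega(T)$ (**Theorem 2(a)**) |
| Copies for this regret with $T$ updates, $T$ large | $2N$ | $\Omega(N)$ (**Theorem 2(b)**) |

### Our contribution

Throughout, $N\ge40$ and $T\ge2$. We assume that $r:[0,\infty)\to[0,\infty)$ is concave, that $r(t)/\sqrt t$ is nondecreasing for $t\ge1$, and that $r(1)\ge\sqrt{\log N}$. This covers $r(t)=Ct^a$ for $a\in[1/2,1]$ and $C\ge\sqrt{\log N}$. With $m$ ranging over integers, define
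$$\varepsilon_r(N,T)=\min\Big\{1,\ \frac{r(T/N)}{T/N},\ \min_{m\ge2}\Big(\frac{r(m)}m+\frac{\log m}{\log T}\Big)\Big\}.\tag{1}$$

A *problem* is a known finite family of partial-feedback games. The player is not told which member is being played. Section 3 gives the formal definitions.

**Theorem 1.** *(a) There is a problem with $N$ actions that admits an algorithm with external regret $r$, on which every player has swap regret at least $2^{-11}T\varepsilon_r(N,T)$ for some game and some outcome sequence fixed in advance.*

*(b) On every problem, an algorithm with external regret $r$ can be converted into a player with swap regret at most $4T\varepsilon_r(N,T)$ against all adaptive environments.*

Part (b) uses the better of two known ideas: Ito's reduction, and the multi-scale reduction of Dagan et al. [4] and Peng and Rubinstein [11]. Part (a) shows that no other method improves on this pair by more than a constant factor, for any $N$, $T$ and $r$ as above. If the base algorithm needs $m$ rounds to reach average regret $\epsilon$, then average swap regret of order $\epsilon$ needs $\min\{Nm,m^{1/\epsilon}\}$ rounds in the worst case.

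For $r(t)=\sqrt{Nt}$, the last term of (1) is at least $\min\{1,\log N/\log T\}$, which gives $\varepsilon_r(N,T)\ge\frac12\min\{1,N/\sqrt T\}$. Swap regret can thus stay linear for $N^2$ rounds. In contrast, $N\operatorname{polylog}N$ rounds give any constant accuracy for multi-armed bandits [4].

**Remark.** Theorem 1 concerns the worst problem with a given external regret. It does not determine the minimax swap regret of multi-armed bandits. At long horizons, the hard problem can be a single known game (Proposition 1 in Appendix B).

Our second result is set in the ordinary full-information model. A *black-box reduction* creates copies of a base algorithm, reads the distributions they announce, and updates them with combinations $\sum_s w_s\ell^s$ of past loss vectors, where $w_s\ge0$ and $\sum_sw_s\le1$. It has no other access to the losses or to the base algorithm, and its computation is unrestricted. The full-information reductions in [1; 4; 8] all have this form.

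**Theorem 2.** *Consider a black-box reduction that makes at most $S\ge2$ updates in total. In each case below, there are a full-information algorithm with external regret $4r$ and a fixed loss sequence on which the reduction has at least the stated swap regret.*

*(a) If $T\ge\min\{N,S\}$, the swap regret is at least $2^{-11}T\varepsilon_r(N,S)$.*

*(b) If $T\ge N$ and the reduction creates at most $k$ copies, where $1\le k\le N/1280$, the swap regret is at least $2^{-11}T\varepsilon_r(N,N)\,S^{-1280k/N}$.*

Since $\varepsilon_r(N,N)\ge1/\log_2N$, a reduction with polynomially many updates needs $\Omega(N)$ copies to reach regret $T^{1-\Omega(1)}$ as $T\to\infty$.

To prove these bounds, we place actions on the nodes of a tree and hide their names. Each internal node has a last child that is slightly better throughout the node's subtree, but whose name is disclosed late. This forces the player down to the leaves, where it must learn a fresh random sign at every leaf. External regret stays small because a known sibling or parent can stand in for any hidden action.

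Our third result shows that the restarts in Table 1 are needed.

**Theorem 3.** *Let $T\ge2N^2$, and suppose that the full-information or bandit setting admits an algorithm with external regret $r$. In that setting there are an algorithm with external regret $5r$ and an adaptive environment for which Algorithm 1 of [8] has swap regret at least $\frac1{16}\min\{T,Nr(T)\}$.*

For square-root rates and long horizons, this exceeds the bound stated in [8] by a factor of order $\sqrt N$. The proof of [8, Lemma 5] evaluates $r$ at the random number of steps taken by a copy, although its hypothesis covers only fixed horizons. In our example, a copy keeps control for as long as it performs badly. After the repair in Section 5.1, Ito's theorem holds up to constant factors, and his $O(N\sqrt T)$ bandit bound stands.

## 2 Related Work

For the realized swap regret $\mathbf E[\max_FR^T(F)]$ against adaptive environments, Blum and Mansour [1] and Ito [8] proved lower bounds of $\Omega(\sqrt{NT})$ and $\Omega(\sqrt{NT\log N})$ in restricted ranges of $T$.

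The closest results to ours are the full-information lower bounds $\tilde\Omega(\min\{T,\sqrt{NT}\})$ of Dagan et al. [4] and $\Omega(\min\{T/\log T,\sqrt{N^{1-o(1)}T}\})$ of Peng and Rubinstein [11]. These do not scale with a prescribed rate $r$, and they do not force a factor of $N$ at constant accuracy. From these papers we take the depth-first traversal of a tree with rewards increasing in depth, the use of paired actions, and the random skipping used in Appendix B. Daskalakis et al. [5] also hide the actions of a tree instance, by a random embedding into an extensive-form game. Our task is to hide them while keeping the external regret below a given $r$ on every outcome sequence.

Swap regret under partial feedback is studied in [9; 10], and [2] gives background on partial monitoring. Occasional disclosure of the outcome comes from label-efficient prediction [3]. Hazan and Kale [6] relate regret minimization to fixed-point computation, and Hazan and Koren [7] prove oracle lower bounds for external regret. We know of no earlier lower bound for generic reductions in terms of $r$.

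## 3 Problem Statement

A *game* has a finite set of outcomes. Each outcome $o$ determines a loss vector $\ell(o)\in[0,1]^N$ and, for each action, a distribution over signals. A *problem* is a finite family of games with action set $[N]$. One member is fixed before play begins.

In round $t$, the player announces a distribution $p^t$ over $[N]$. The environment then selects an outcome $o^t$, knowing $p^t$ and the earlier distributions, actions and signals. The player draws $i^t\sim p^t$ and observes only a signal. We write $\ell^t=\ell(o^t)$. The full-information and bandit settings follow the same protocol with outcome set $[0,1]^N$, and our upper bounds cover them too.

An algorithm *has external regret $r$* if $\mathbf E\sum_{s\le t}(\ell^s_{i^s}-\ell^s_a)\le r(t)$ for every game, environment, action $a$ and fixed $t$. For random horizons we use the following fact, proved in Appendix A.1.

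**Lemma 1.** *Run an algorithm with external regret $r$ for at most $m$ steps. Suppose that the environment may end the run in any step before that step's action is drawn. Then the expected regret against any fixed action, or fixed distribution over actions, is at most $r(m)$.*

## 4 Proof for Lower Bounds

We construct the problem, state two lemmas, and derive Theorems 1(a) and 2 from them. We then prove the lemmas.

### 4.1 Environment construction

Fix an integer $B\ge2$ and $\delta\in(0,1/2]$. Put $\epsilon=\varepsilon_r(N,B)$ and
$$n=\min\{B,\lfloor N/20\rfloor\},\quad K=\lceil n^{\epsilon/4}\rceil,\quad D=\lceil\log_Kn\rceil,\quad M=\frac{16B}n,\quad\gamma=\frac{\delta\epsilon}6.$$
Then $n,K\ge2$ and $D+1\le4/\epsilon+2\le6/\epsilon$. Hence $\gamma(D+1)\le\delta$.

Take the complete ordered $K$-ary tree of depth $D$, and keep its first $n$ leaves and their ancestors. A node counts as its own ancestor, and $|v|$ denotes the depth of $v$. The tree has at most $2n+D+1\le3n$ nodes. Let $J_v$ be the set of leaves below $v$ *or below an earlier sibling of $v$*.

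There are $N$ *positions*: the nodes, two *twins* $(y,+1)$ and $(y,-1)$ for each leaf $y$, and *dummies*. Since $5n\le N/4$, at least $3N/4$ positions are dummies.

An outcome is a pair $(z,\sigma)$ of a leaf and a sign. It gives the positions the following gains in $[0,1]$:
$$
\begin{aligned}
g_v&=(1-\delta+\gamma|v|)\,\mathbf 1[z\in J_v]&&\text{for a node }v,\\
g_{(y,\omega)}&=(1-\delta+\gamma D+\gamma\omega\sigma)\,\mathbf 1[z=y]&&\text{for a twin }(y,\omega),\\
g_x&=0&&\text{for a dummy }x.
\end{aligned}
$$
In particular, the root always gains $1-\delta$.

The problem has one game $G_\pi$ for each bijection $\pi$ from positions to $[N]$ with $\pi(\mathrm{root})=1$. We call $\pi(x)$ the *label* of $x$. In $G_\pi$, action $\pi(x)$ has loss $(1-g_x)/16$. The signal does not depend on the action and consists of:

- the leaf $z$;
- the labels of the ancestors and twins of $z$;
- a value $\tilde\sigma$, equal to $\sigma$ with probability $1/M$ and to $0$ otherwise.

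A position is *revealed* once its label has been disclosed. The root is revealed from the start.

### 4.2 Main argument

A leaf becomes *prominent* at the first step $s$ such that it has occurred in more than $(1-\delta)s$ of the first $s$ outcomes. It remains prominent afterwards.

**Lemma 2.** *The problem admits an algorithm $\mathcal A$ with external regret $r$. This algorithm ignores $\tilde\sigma$ unless the current leaf is prominent.*

Now let $T\ge n$, and draw $\pi$ and signs $(\sigma_z)_z$ uniformly and independently. Divide the rounds into $n$ consecutive phases of length at most $2T/n$, one for each leaf in left-to-right order. The outcome throughout phase $z$ is $(z,\sigma_z)$.

An *informed player* is told the labels of the ancestors and twins of $z$ at the start of phase $z$. It may query any sign at any time, and it receives no other information.

**Lemma 3.** *Suppose that an informed player queries at most $n/16$ distinct signs in expectation. Then $\mathbf E[R^T(F)]\ge\gamma T/128$ for some fixed $\pi$, $(\sigma_z)_z$ and $F$.*

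*Proof of Theorem 1(a).* Take $B=T$ and $\delta=1/2$. Lemma 2 provides the required algorithm. An informed player can simulate any ordinary player: it tosses the disclosure coins itself and queries a sign when a coin succeeds. This takes at most $T/M=n/16$ queries in expectation. Lemma 3 gives swap regret at least $\epsilon T/1536$. ∎

*Proof of Theorem 2.* We first turn $\mathcal A$ into a full-information algorithm $\mathcal A_\pi$ for each $\pi$.

The loss vectors of $G_\pi$ are linearly independent. Indeed, a dummy coordinate of $\sum_o\mu(o)\ell(o)$ determines $\sum_o\mu(o)$. The two twin coordinates of $z$ then determine $\mu(z,+1)$ and $\mu(z,-1)$.

The algorithm $\mathcal A_\pi$ announces the distribution of an internal copy of $\mathcal A$. Suppose it receives a vector $\sum_o\mu(o)\ell(o)$ with $\mu\ge0$ and $\sum_o\mu(o)\le1$. With probability $\mu(o)$, it runs one step of the internal copy on outcome $o$. With the remaining probability it does nothing. On receiving any other vector, it switches permanently to exponential weights, which has regret at most $2\sqrt{t\log N}$ (the case $\gamma=0$ of Lemma 4 below).

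Before the switch, $\mathcal A_\pi$ and its internal copy have the same expected regret. By Lemma 1, the regret of $\mathcal A_\pi$ against every environment is therefore at most $r(t)+1+2\sqrt{t\log N}\le4r(t)$.

Run the reduction with $\mathcal A_\pi$ on the phase sequence above, so that no copy ever switches. An informed player can simulate this run without knowing $\pi$. For an update with weights $(w_s)$, it selects past round $s$ with probability $w_s$ and generates a signal for that round's outcome. It knows the leaf and the labels, so only the sign can require a query.

(a) Take $B=S$ and $\delta=1/2$, so that $n\le T$. Each update requires a query with probability at most $1/M$. The expected number of queries is at most $S/M=n/16$, and Lemma 3 applies.

(b) Take $B=N$ and $\delta=\frac12S^{-1280k/N}$. By Lemma 2, the simulation needs a sign only if its leaf is prominent for some copy.

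Suppose that leaves $y_1,\dots,y_j$ become prominent for one copy at steps $s_1<\dots<s_j$. Let $c_i>(1-\delta)s_i$ be the number of occurrences of $y_i$ up to step $s_i$, and let $C_i=c_1+\dots+c_i$. Then
$$C_{i-1}\le s_i-c_i<\frac{\delta}{1-\delta}\,c_i,$$
so $C_i>C_{i-1}/\delta$. Since $C_1\ge1$ and $C_j\le S$, we obtain $j\le1+\log S/\log(1/\delta)$.

The number of queries over all copies is thus at most $k+N/1280\le N/640\le n/16$. Lemma 3 gives swap regret at least $\delta\,\varepsilon_r(N,N)\,T/768$, which proves the claim. ∎

### 4.3 External regret is small

We use the following experts bound, proved in Appendix A.2.

**Lemma 4.** *Consider at most $N$ experts with adaptively chosen gain vectors $f^t+\sigma^th^t$. Here $f^t$ has entries in $[0,1]$, $\sigma^t$ is a sign, and $h^t$ has at most two nonzero entries, each of absolute value $\gamma$. After each step, the player observes $f^t$, $h^t$ and $\tilde\sigma^th^t$, with $\tilde\sigma^t$ drawn as above. There is an algorithm whose expected regret against each expert is at most*
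$$2\sqrt{t\log N}+4\gamma\min\{t,\sqrt{Mt}\}$$
*for all $t$. This is at most $11r(t)$ if some $s_0\ge1$ satisfies $\gamma\le r(s_0)/(12s_0)$ and $M\le640s_0$.*

*Proof of Lemma 2.* We define one expert for each node and each twin. Every expert plays only revealed positions.

- The expert $e_v$ plays the last revealed node among $v$ and its earlier siblings. If there is none, it plays the root.
- The expert $e_{(y,\omega)}$ plays the root until $y$ has become prominent, and plays $(y,\omega)$ afterwards.

Their gains have the form in Lemma 4. The vectors $f^t$ and $h^t$ are determined by the leaves observed so far, and $h^t=0$ unless the current leaf is prominent. Let $\mathcal A$ be the algorithm of Lemma 4 for these experts.

For $s_0=\max\{1,B/N\}$, we have $\epsilon\le r(s_0)/s_0$ by (1) and $r(1)\ge1$. We also have $M\le640s_0$, because $n\ge\min\{B,N/40\}$. Hence the regret of $\mathcal A$ against each expert, measured in gains, is at most $11r(t)$.

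Next, we compare each position with an expert on an arbitrary sequence of $t$ outcomes.

*Root and dummies.* The expert $e_{\mathrm{root}}$ gains at least as much as these positions.

*Twins.* On a prefix of length $s$ in which $y$ has not become prominent, a twin of $y$ gains at most $(1-\delta)s$. This is what the root gains. The twin's expert falls behind by at most $1$ in the step where $y$ becomes prominent, and agrees with the twin afterwards.

*Other nodes.* Let $v$ have parent $u$. In any step with $g_v>0$, the leaf $z$ lies below a child $v'\le v$ of $u$. We use two different experts.

If $v'$ is already revealed, then $e_v$ plays some $v''$ with $v'\le v''\le v$. Thus $z\in J_{v''}$ and $g_{v''}=g_v$. Otherwise, $v'$ becomes revealed in this step, which can happen at most $K$ times. So $e_v$ falls behind $v$ by at most $K$.

After the first step with $g_v>0$, the parent $u$ is revealed. In all later such steps, $e_u$ plays $u$ and gains $g_v-\gamma$. So $e_u$ falls behind $v$ by at most $1+\gamma t$.

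In all cases, an expert that depends only on the position and on $t$ falls behind by at most $1+\min\{K,\gamma t\}$. We claim that
$$\min\{K,\gamma t\}\le2r(t).$$
This is clear for $t=1$. If $2\le t<B^{\epsilon/2}$, then (1) gives $r(t)/t\ge\epsilon-\log t/\log B\ge\epsilon/2\ge\gamma$. If $t\ge B^{\epsilon/2}$, then $K\le2B^{\epsilon/4}\le2\sqrt t\le2r(t)$.

The regret against any position is therefore at most $14r(t)$ in gains, and at most $r(t)$ in losses. ∎

### 4.4 Swap regret is large

*Proof of Lemma 3.* We define two maps on positions and transfer them to actions through $\pi$. The map $F_1$ sends

- each internal node to its last child;
- each leaf $z$, and both of its twins, to $(z,\sigma_z)$;
- each dummy to the root.

The map $F_2$ sends everything to the root. Playing position $x$ adds the *improvement* $g_{F(x)}-g_x$ to $16R^T(F)$.

In phase $z$, call the ancestors and twins of $z$ *current*, the other revealed positions *stale*, and the rest *hidden*. We bound the improvement of $F_1$, conditionally on the player's information and chosen action.

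*Current internal node $v$.* Its last child $v'$ has $z\in J_{v'}$, so the improvement is $\gamma$.

*Current leaf or twin.* For the leaf $z$, the improvement is $\gamma$. For $(z,\omega)$, it is $\gamma(1-\omega\sigma_z)\ge0$. This has conditional mean $\gamma$ if $\sigma_z$ has not been queried.

*Hidden position.* The position behind an undisclosed label is uniform over the hidden positions. It is therefore a dummy with probability at least $3/4$. The conditional mean improvement is at least $\frac34\cdot\frac12-\frac14=\frac18\ge\gamma$.

*Stale position.* It is either a twin of an earlier leaf, or a node $v$ such that all of $J_v$ precedes $z$. Its gain is $0$, so the improvement is nonnegative.

Let $X$ be the expected number of rounds in which a stale position is played. The expected number of rounds in phases whose sign is ever queried is at most $(2T/n)(n/16)=T/8$. Hence
$$16\,\mathbf E[R^T(F_1)]\ge\gamma\,(7T/8-X).\tag{2}$$
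The improvement of $F_2$ is $1-\delta\ge1/2$ on stale positions and at least $-\delta\ge-1/2$ elsewhere. Hence
$$16\,\mathbf E[R^T(F_2)]\ge X-T/2.\tag{3}$$
If $X\le3T/4$, then (2) is at least $\gamma T/8$. Otherwise, (3) is at least $T/4$. Both maps depend only on $\pi$ and the signs, so some fixed choice of these attains the bound. ∎

## 5 Matching Reductions and the Need for Restarts

We give two reductions, each making at most one update per round. Together with the trivial bound $T$, they prove Theorem 1(b). From the viewpoint of any one copy, the rest of the system is an adaptive environment. Lemma 1 therefore applies to each copy, conditionally on the history before its creation.

### 5.1 Ito's reduction with restarts

If $T<N$, then $Nr(T/N)\ge Tr(1)\ge T$, so we may assume $T\ge N$. Let $m=\lceil T/N\rceil$, and keep one copy for each $j\in[N]$, with announced distribution $q_j$. Each round proceeds as follows.

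1. Compute a distribution $p^t$ with $p^t=\sum_jp^t_jq_j$.
2. Draw $j^t\sim p^t$, play $i^t\sim q_{j^t}$, and give the feedback to copy $j^t$.
3. If that copy has now taken $m$ steps, replace it with a fresh copy.

The first two steps are Algorithm 1 of [8]. As observed there, $i^t$ and $j^t$ have the same conditional distribution, so
$$\mathbf E[R^T(F)]=\mathbf E\sum_t\big(\ell^t_{i^t}-\ell^t_{F(j^t)}\big).$$
The right-hand side is the sum of the regrets of all copies, each against an action that is fixed when the copy is created. At most $N+T/m\le2N$ copies are created. By Lemma 1 and concavity,
$$\mathbf E[R^T(F)]\le2N\,r(m)\le4N\,r(T/N).$$
Without restarts, the same argument gives $Nr(T)$, so Theorem 3 is tight up to a constant.

### 5.2 A multi-scale reduction for arbitrary feedback

This is the reduction of [4; 11], with random subsampling in place of averaged losses. Fix $m\ge2$ and put $d=\lfloor\log T/(2\log m)\rfloor$. We prove the bound $4T(r(m)/m+\log m/\log T)$. It is trivial if $d\le1$. Otherwise, $T\ge m^{2d}\ge dm^d$ and $1/d\le4\log m/\log T$.

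Keep one copy at each level $j\in[d]$, with announced distribution $q^t_j$, and announce the average of these distributions. Each round proceeds as follows.

1. Draw a level $j$ uniformly and play from $q^t_j$.
2. With probability $m^{j-d}$, give the feedback to the copy at level $j$.
3. If it was updated, replace it if it has taken $m$ steps, and then replace the copies at levels $j+1,\dots,d$, in this order.

Level $j$ is updated with probability $\lambda_j=m^{j-d}/d$ in each round. The expected number of copies created at this level is at most
$$1+T\sum_{l<j}\lambda_l+\frac{T\lambda_j}m\le\frac{4T\lambda_j}m.$$
Write $Fq$ for the distribution of $F(i)$ when $i\sim q$. For $j\ge2$, the distribution $Fq^t_{j-1}$ is fixed during the life of each level-$j$ copy. Lemma 1 gives
$$\lambda_j\,\mathbf E\sum_t\langle q^t_j-Fq^t_{j-1},\ell^t\rangle\le\frac{4T\lambda_j}m\,r(m).$$
Consequently,
$$\mathbf E[R^T(F)]=\frac1d\,\mathbf E\sum_t\Big(\sum_{j=2}^d\langle q_j^t-Fq_{j-1}^t,\ell^t\rangle+\langle q_1^t-Fq_d^t,\ell^t\rangle\Big)\le\frac{4T\,r(m)}m+\frac Td.$$
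This completes the proof of Theorem 1(b). ∎

### 5.3 The reduction without restarts

*Proof of Theorem 3.* Let $\mathcal A_0$ have external regret $r$, and put $r_0(t)=\min\{t,r(t)\}$. Since $r_0$ is concave and nondecreasing with $r_0(0)=0$ and $r_0(1)=1$, there is a random variable $\tau\in[T]$ with
$$\Pr[\tau\ge s]=r_0(s)-r_0(s-1)\qquad(s\in[T]).$$
It satisfies $\mathbf E\min\{\tau,t\}\le r(t)$ and $\mathbf E\tau=r_0(T)$. Our base algorithm privately draws $\tau$ and passes through four modes.

1. Play action $1$ once. If its loss is $k/(NT)$ for some $k\in[N-1]$, record $k$ and go to mode 2. Otherwise go to mode 4.
2. Play $k$ for $\tau$ steps.
3. Play $k+1$ until the loss accumulated in this mode exceeds $1$.
4. Run a fresh copy of $\mathcal A_0$.

At any horizon $t$, its expected regret is at most $1+r(t)+2+r(t)\le5r(t)$.

The environment proceeds in stages $k=1,\dots,N-1$ and gives zero losses afterwards. At the start of stage $k$, each copy $j<k$ is in mode 3 and announces $j+1$. All other copies are unused and announce $1$. The unique stationary distribution is then uniform on the cycle $1\to2\to\dots\to k\to1$. The stage has two periods.

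*Waiting.* Every action receives loss $k/(NT)$ until copy $k$ is selected. This takes a geometric number of rounds with mean $k$.

*Charging.* Copy $k$ now announces $k$, so the unique stationary distribution is the point mass at $k$. Copy $k$ is selected in each of the next $\tau_k$ rounds, where $\tau_k$ is its value of $\tau$. In these rounds, action $k$ has loss $1$ and all other actions have loss $0$.

A copy in mode 3 accumulates loss at most $1$ within the horizon, so it stays in that mode. This maintains the stated configuration. The environment can recognize the periods: the first waiting period is round 1, and every later transition changes $p^t$.

The regret against action $N$ equals the number of charging rounds. It is nonnegative and at least $\min\{T-W,\sum_k\tau_k\}$, where $W$ is the sum of the geometric waiting times. The variable $W$ is independent of the $\tau_k$, and $\mathbf EW\le N^2/2\le T/4$. Thus $W\le T/2$ with probability at least $1/2$.

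For $a_k\in[0,1]$, we have $\min\{1,\sum_ka_k\}\ge1-\prod_k(1-a_k)$. The expected regret is therefore at least
$$\frac T4\,\mathbf E\min\Big\{1,\sum_k\frac{\tau_k}T\Big\}\ge\frac T4\Big(1-\Big(1-\frac{r_0(T)}T\Big)^{N-1}\Big)\ge\frac1{16}\min\{T,Nr(T)\}.\qquad∎$$

## 6 Conclusion

For the rates considered here, we determined up to a universal constant the swap regret that follows from an external-regret guarantee alone. The better of Ito's reduction with restarts and the multi-scale reduction is always optimal, so further improvements must use the structure of the particular problem. Our bounds count copies and updates. They leave open the least possible cost of the remaining computation, which in Ito's reduction is one stationary distribution per round.

## A Proof of lemmas

### A.1 Proof of Lemma 1

In the full-information and bandit settings, extend the run to $m$ steps with zero losses.

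In a general game, call $a$ *undominated* if every distribution $q$ has an outcome $o$ with $\langle q,\ell(o)\rangle\ge\ell_a(o)$. For such an $a$, extend the run to $m$ steps by answering each announced distribution with such an outcome. The added steps have nonnegative expected regret against $a$. The original run therefore has expected regret at most $r(m)$.

For an arbitrary $a$, consider the distributions $q$ with $\langle q,\ell(o)\rangle\le\ell_a(o)$ for all $o$, and choose one minimizing $\sum_o\langle q,\ell(o)\rangle$. Every action in its support is undominated, since otherwise replacing that action with a strictly better mixture would lower the sum. The regret against $a$ is at most the regret against $q$, which is at most $r(m)$ by linearity. The statement for distributions also follows by linearity. ∎

### A.2 Proof of Lemma 4

We use the standard follow-the-regularized-leader argument with a sum of two regularizers. Let $\xi^t=\mathbf 1[t>M]\,M\tilde\sigma^th^t$ and $G^t=\sum_{s\le t}(f^s+\xi^s)$. For distributions $w$ over the experts, define
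$$\psi_t(w)=\alpha_t\Big(\log N+\sum_ew_e\log w_e\Big)+\frac{\beta_t}2\|w\|_2^2,\qquad\alpha_t=\sqrt{\frac t{\log N}},\quad\beta_t=2\gamma\sqrt{Mt}\,\mathbf 1[t>M].$$
Let $\Phi_t(G)=\max_w(\langle G,w\rangle-\psi_t(w))$. The algorithm plays the maximizer $w^t$ at $G=G^{t-1}$.

By optimality of $w^t$ and Pinsker's inequality, every $w$ satisfies
$$\langle G^{t-1},w\rangle-\psi_t(w)\le\Phi_t(G^{t-1})-\frac{\alpha_t}2\|w-w^t\|_1^2-\frac{\beta_t}2\|w-w^t\|_2^2.$$
Adding $\langle f^t+\xi^t,w\rangle$ and maximizing over $w$ gives
$$\Phi_t(G^t)\le\Phi_t(G^{t-1})+\langle f^t+\xi^t,w^t\rangle+\frac1{2\alpha_t}+\frac{\|\xi^t\|_2^2}{2\beta_t},$$
where the last term is omitted when $\beta_t=0$. We have $\Phi_{t+1}\le\Phi_t$ and $\Phi_1(0)\le0$. Summing, we obtain for each expert $e$
$$G^t_e-\sum_{s\le t}\langle f^s+\xi^s,w^s\rangle\le\alpha_t\log N+\sum_{s\le t}\frac1{2\alpha_s}+\frac{\beta_t}2+\sum_{M<s\le t}\frac{\|\xi^s\|_2^2}{2\beta_s}.$$

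The first two terms total at most $2\sqrt{t\log N}$. The last two vanish for $t\le M$. For $t>M$ they total at most $2\gamma\sqrt{Mt}$ in expectation, because $\mathbf E\|\xi^s\|_2^2\le2\gamma^2M$.

For $s>M$, the vector $\xi^s$ is a conditionally unbiased estimate of $\sigma^sh^s$. Ignoring $\sigma^sh^s$ in the earlier steps costs at most $2\gamma\min\{t,M\}$. Adding these terms proves the first claim.

For the second claim, recall that $r(t)/t$ is nonincreasing and $r(t)/\sqrt t$ is nondecreasing. Hence
$$r(t)\ge\frac{r(s_0)}{s_0}\min\{t,\sqrt{s_0t}\}\ge\frac{12\gamma}{\sqrt{640}}\min\{t,\sqrt{Mt}\}.$$
The second term of the bound is thus at most $9r(t)$, and the first is at most $2r(t)$. ∎

## B A single known game suffices at long horizons

**Proposition 1.** *For $T\ge N$, there is a single known game with $N$ actions that admits an algorithm with external regret $r$, and in which every player has swap regret $\Omega(\min\{Nr(T/N),\,T/\log^3N\})$ on some fixed outcome sequence.*

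*Proof.* Let $n=2^D$ be the largest power of two not exceeding $N/4$, and set
$$\eta=\frac1{2(D+1)},\qquad\gamma=\min\Big\{\frac{\eta^3}2,\ \frac{r(T/N)}{12\,T/N}\Big\},\qquad M=\frac{32T}n.$$
Use the complete binary tree of depth $D$, with twins and dummies as before and with public labels. Under outcome $(z,\sigma)$, each ancestor $v$ of $z$ gains $\frac12+\eta|v|$, and the twin $(z,\omega)$ gains $\frac12+\eta D+\gamma\omega\sigma$. All other positions gain $0$. The signal is $(z,\tilde\sigma)$. We add an observable *null* outcome under which all gains are $0$. Losses are $(1-g)/16$. Lemma 4, with the actions as experts and $s_0=T/N$, gives external regret $r$.

Mark each internal node independently with probability $\eta$. Use the phases and signs of Section 4.2, but make phase $z$ null if $z$ lies below the right child of a marked node. Each phase is non-null with probability at least $1-D\eta\ge1/2$. The expected number $L$ of non-null rounds is therefore at least $T/2$. We may tell the player at the start of each phase whether it is null.

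Keep $F_1$ and $F_2$ from Section 4.4, except for $F_1$ on internal nodes. It now sends a marked node to its left child. It sends an unmarked node to its right child with probability $\eta^2/2$, independently, and otherwise leaves it fixed.

Consider an internal ancestor $v$ of $z$ in a non-null phase $z$.

- If $z$ lies below the left child of $v$, the mark of $v$ is independent of everything observed so far. The mean improvement is at least $\eta^2-\eta^2/2\ge\gamma$.
- If $z$ lies below the right child, then $v$ is unmarked. The mean improvement is $\eta^3/2\ge\gamma$.

The leaf $z$ and its twins behave as before, and all other positions have gain $0$. Phases whose sign is disclosed contain at most $(T/M)(2T/n)=T/16\le L/8$ rounds in expectation.

Let $X$ be the expected number of non-null rounds in which a position of gain $0$ is played. Then (2) and (3) hold with $L$ in place of $T$. By averaging, some fixed outcome sequence and fixed map have expected regret at least $\gamma L/128\ge\gamma T/256$. ∎
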